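# Data Collection from Costly Sources When Some Are Faulty: A Robust Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner with a fixed budget wants the mean of a target population, and buys data from $M$ sources that differ in price and in their mix of $K$ groups. Harding, Singh and Kandasamy (2026) showed that the optimal plan maximizes an effective sample size, provided that the response has the same group-conditional law at every source. We drop this proviso and let up to $s$ unknown sources report arbitrary data.

For sub-Gaussian responses and large budgets, we determine the minimax risk for every collection of sources, every cost vector and every target. The bounds match up to a factor of order $\log(eMK)\log^3(s+2)$ and a one percent change in $s$. The risk is governed by a *robust effective sample size*, the reciprocal of the smallest expected maximum squared error of a family of post-stratified estimators that each omit $2s$ sources. The main step is a general theorem on hiding nonnegative signals in Gaussian noise by altering a few blocks of coordinates. We also show that the obvious remedy, maximizing the effective sample size left after the worst deletion, can lose a factor of nearly $s$. That remedy is nearly optimal when only a variance bound is assumed.

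## 1 Introduction

Pooling data across sites helps only if the sites measure the same thing. In a large study, some will not. An instrument is miscalibrated, a clinic departs from the protocol, or a vendor fabricates responses.

**Data collection with faulty sources.** Harding et al. (2026) ask how to divide a budget among sources with different costs and group compositions. They assume that a response does not depend on its source once its group is known. Their optimal plan may draw a whole group from one source, so a single violation can ruin the study. Standard robust methods do not resolve this. Those methods compare sources that ought to agree, whereas honest sources here have different means and may have no group in common.

**Example 1.** A pollster wants an average over $K$ districts of equal size. Each district has one local panel, which charges $1/K$ per response. There are also $G$ national vendors, which charge $1$ per representative response. If all sources are sound, the pollster buys only local data.

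Now let $s$ sources be faulty, with $K,G\ge4s$. Local panels cannot check each other, so national data are needed, and these may be faulty too. Deleting the worst $2s$ sources and recomputing the variance suggests a risk of order $\sigma^2s/(KB)$ at budget $B$. The correct order, up to logarithms, is
$$\frac{\sigma^2}{B}\min\Big\{\frac{s^2}{K},\;1+\frac{s^2}{G}\Big\}.$$

Faults do three kinds of damage in this example. *(i)* They remove the best source for a group. *(ii)* They can sit in many places, so a distortion can hide among the possibilities. *(iii)* They can cancel the faint evidence that the distortion leaves in other sources. These effects interact, which leads to our question:

> *For arbitrary compositions and costs, how should data be bought and combined when an unknown subset of the sources cannot be trusted?*

### 1.1 Model

**Environment.** An observation is a group $Z\in[K]$ and a response $Y\in\mathbb R$. Source $m\in[M]$ has a known group distribution $p_m$ and charges $c_m>0$ per observation. Clean observations are independent and share an unknown law of $Y$ given $Z$, with group means $|\mu_z|\le R$. For a known target distribution $q$, the estimand is $\theta=\langle q,\mu\rangle$.

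Our main class, $\mathcal P_{\rm sg}$, requires $\mathbb E[e^{t(Y-\mu_z)}\mid Z=z]\le e^{\sigma^2t^2/2}$ for all $t$ and $z$. It covers Gaussian and bounded responses. The larger class $\mathcal P_{\rm var}$ requires only $\operatorname{Var}(Y\mid Z)\le\sigma^2$.

**Faulty sources.** A plan $\mathbf n$ buys a batch of $n_m$ observations from source $m$. A possibly randomized adversary, who knows the law and sees the clean data, replaces at most $s$ batches by arbitrary batches of the same sizes. We assume that each group occurs in at least $2s+1$ sources. If this fails for a group with $q_z>0$, consistent estimation is impossible.

**Risk under a budget.** Let $\mathcal R_s(\mathbf n,\mathcal P)$ be the infimum over estimators of the supremum of $\mathbb E(\hat\theta-\theta)^2$ over laws in $\mathcal P$ and adversaries. Put
$$\mathcal R_s(B,\mathcal P)=\inf_{\mathbf c^\top\mathbf n\le B}\mathcal R_s(\mathbf n,\mathcal P).$$

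A *cell* is a pair $(m,z)$ with $p_m(z)>0$. Sums and minima over $m$ and $z$ run over cells only. The expected count of a cell is $\lambda_{mz}=n_mp_m(z)$, and the smallest of these is $\lambda_{\min}$. Throughout, $g$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, $C$ is an absolute constant that may change from line to line, and
$$\Lambda=\log(eMK)\log^3(s+2).$$

### 1.2 Summary of contributions and techniques

**Robust effective sample size.** A *leave-$r$-out family* assigns to each $S\subseteq[M]$ with $|S|\le r$ weights $a^S_{mz}\ge0$ such that
$$a^S_{mz}=0\ \text{ for } m\in S,\qquad \sum_m a^S_{mz}=q_z\ \text{ for all } z .$$
Each $a^S$ describes a post-stratified estimator that ignores the sources in $S$. For a plan with positive real entries, define
$$\frac1{n^{(r)}_{\rm eff}(\mathbf n)}=\min_{(a^S)}\ \mathbb E\max_{|S|\le r}\Big(\sum_{m,z}\frac{a^S_{mz}\,g_{mz}}{\sqrt{\lambda_{mz}}}\Big)^2 .\tag{1}$$
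For $r=0$, the right side is $\sum_zq_z^2/\sum_m\lambda_{mz}$. Thus $n^{(0)}_{\rm eff}$ is the effective sample size $n_{\rm eff}$ of Harding et al. For $r>0$, the weights are chosen jointly, and it can pay to raise the variances of the estimators in order to correlate their errors.

The function $n^{(r)}_{\rm eff}$ is nondecreasing and homogeneous of degree one. Let $\nu_r$ be its supremum over plans of cost $1$.

**Lower and upper bounds (§2, §3).** Our main result is that (1) governs the problem.

**Theorem 6 (informal).** *For all sources, costs and targets, and all large $B$,*
$$\frac{\sigma^2}{C\Lambda\,B\,\nu_{\lfloor1.99s\rfloor}}\le\mathcal R_s(B,\mathcal P_{\rm sg})\le\frac{C\sigma^2}{B\,\nu_{2s}} .$$

The same comparison holds plan by plan. So a minimum of maxima of linear estimators is nearly optimal among all estimators, however the sources overlap.

*Proof outline.* The upper bound is short. For the lower bound, convex duality turns (1) into a random nonnegative shift of the group means. Apart from a correction confined to a few sources, the resulting signal is sub-Gaussian.

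This protects the signal against maxima of linear statistics, but we must defeat every statistic. We first show that a *nonnegative* sub-Gaussian signal, slightly shrunk, is hardly more detectable than its mean. We then split the prior into sub-Gaussian parts, and use optimal transport to erase, in each part, the sources that account for a large mean. Each round halves a measure of the remaining signal and alters few batches. After $O(\log(s+2))$ rounds, nothing detectable is left.

**Consequences for design (§3.2, §4).** We evaluate the risk for Example 1 and for all plans in which no group depends mainly on $2s$ sources. We also treat $\mathcal P_{\rm var}$, where the answer is simpler and leads to a different plan.

### 1.3 Related work

**Budgeted collection.** The case $s=0$ is due to Harding et al. (2026), who obtain the exact leading constant using the estimator of Holt and Smith (1979). Chakraborty and Maity (2026) study adaptation to sources of unknown bias when a sample from the target is available.

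**Untrusted batches.** Qiao and Valiant (2018), Yin et al. (2018), Jain and Orlitsky (2020) and Konstantinov et al. (2020) allow entire sources to be corrupted. Their clean sources have the same law, or nearly so. For $G$ equal batches with $n$ observations in total, the familiar rate is $(1+s^2/G)/n$, which Proposition 7 recovers up to logarithms. The need to survive $2s$ deletions is well known in secure estimation (Fawzi et al., 2014). Our min–max aggregation rule follows Mo and Sinopoli (2015).

**Linear functionals on nonconvex sets.** If faulty sources only shift their Gaussian means, the parameter set is a union of $\binom Ms$ convex sets. The general theory of Cai and Low (2004) and Juditsky and Nemirovski (2020) then locates the risk within a factor of order $\log\binom Ms$, which is at least linear in $s$. Sharp rates are known in special cases, notably the sum of a sparse vector (Collier et al., 2017). That case is Example 1 with noiseless local panels and trusted vendors. We know of no earlier bounds for general compositions with a gap polylogarithmic in $s$.

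**Techniques.** We use the two-scenario argument of robust statistics (see Chen et al., 2018), the second moment method of combinatorial testing (Addario-Berry et al., 2010), Fernique's view of Gaussian suprema through couplings (see Talagrand, 2021), and Marton's (1986) inequality. Our entropy-penalized partitions are in the spirit of Eldan's (2018) decompositions. The repeated halving resembles the iteration of Alweiss et al. (2021).

## 2 Lower Bounds

For $0\le r\le2s$, put $\eta_r=\min\{1,(2s+1-r)/(r+1)\}$. In particular, $\eta_s=1$ and $\eta_{\lfloor1.99s\rfloor}\ge1/200$.

**Theorem 1.** *There is a $\lambda_0$, depending only on $M$, $K$ and $\sigma/R$, such that for every plan with $\lambda_{\min}\ge\lambda_0$ and every $0\le r\le2s$,*
$$\mathcal R_s(\mathbf n,\mathcal P_{\rm sg})\ge\frac{\eta_r^2\,\sigma^2}{C\Lambda\,n^{(r)}_{\rm eff}(\mathbf n)} .$$
*The bound already holds for Gaussian responses, and also for responses in $\{-\sigma,\sigma\}$.*

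The core of the proof does not refer to groups or costs. Split the coordinates of $\mathbb R^N$ into blocks. Write $\|v\|_{1,2}$ for the sum of the Euclidean norms of the blocks of $v$. Write $d_H$ for the number of blocks in which two vectors differ.

**Theorem 2 (hiding a nonnegative signal).** *Let $1\le\rho\le N$ and $\ell\ge\log(eN)$. Let $u,\xi,v$ be random vectors in $\mathbb R^N$, defined on a finite probability space, such that*
$$0\le u\le\xi+v\ \text{ coordinatewise},\qquad \mathbb Ee^{\langle y,\xi\rangle}\le2e^{|y|^2/2}\ \text{ for all }y,\qquad \mathbb E\|v\|_{1,2}^2\le\rho^2\ell .\tag{2}$$
*For $0<\eta\le1$, put $J=\lceil2\log_2\rho\rceil+1$ and $\alpha=10^{-5}\eta/\sqrt{J^3\ell}$. If $g$ is independent of $u$, then $g+\alpha u$ can be coupled with a standard Gaussian vector $g'$ so that*
$$\mathbb P\big(d_H(g+\alpha u,g')\ge\eta\rho\big)\le1/200 .$$

Take $v=0$ and $\rho=\eta=1$. The theorem then says that a nonnegative sub-Gaussian signal is undetectable after division by $C\sqrt{\log(eN)}$. The sign condition is essential, since a uniform vector in $\{\pm1\}^N$ must be divided by about $N^{1/4}$. The proof is in Appendix A.

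In our application, coordinates are cells and blocks are sources. Fix a plan, and put $x_{mz}=\sqrt{2\lambda_{mz}}$ and $\ell=3\log(eMK)$.

**Definition.** An *$r$-certificate of size $\omega$* is a random tuple $(S,\delta,\xi,v)$ on a finite probability space with the following properties:

- $S\subseteq[M]$, $|S|\le r$ and $\delta\in[0,\infty)^K$;
- $\mathbb P(\langle q,\delta\rangle\ge\omega)\ge1/48$;
- the vector $u_{mz}=x_{mz}\delta_z\mathbf 1\{m\notin S\}$ satisfies (2) with $\rho=r+1$.

**Lemma 3.** *If $\lambda_{\min}\ge\lambda_0$, $r\le2s$, and an $r$-certificate of size $\omega$ exists, then $\mathcal R_s(\mathbf n,\mathcal P_{\rm sg})\ge\eta_r^2\sigma^2\omega^2/(C\Lambda)$. This also holds for the two subclasses in Theorem 1.*

**Lemma 4.** *For every $r\le 2s$, there is an $r$-certificate with $\omega^2\ge1/(96\,n^{(r)}_{\rm eff}(\mathbf n))$.*

Theorem 1 follows by combining these lemmas, which are proved in Appendix B.

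## 3 Method

### 3.1 Estimator design

Let $\bar Y_{mz}$ be the reported mean of a cell, set to zero if the cell is empty. Take a family attaining (1) with $r=2s$, and define
$$T_S=\sum_{m,z}a^S_{mz}\bar Y_{mz},\qquad\hat\theta=\min_{|S|\le s}\ \max_{|S'|\le s}T_{S\cup S'} .\tag{3}$$
The estimator uses neither $\sigma$ nor $R$.

**Theorem 5.** *For every law in $\mathcal P_{\rm sg}$ and every adversary,*
$$\mathbb E(\hat\theta-\theta)^2\le\frac{C\sigma^2}{n^{(2s)}_{\rm eff}(\mathbf n)}+(MK)^2(R^2+\sigma^2)e^{-\lambda_{\min}/8}.$$

*Proof.* If $F$ is the faulty set, then $\min_ST_{S\cup F}\le\hat\theta\le\max_{S'}T_{F\cup S'}$. Neither bound uses a faulty batch. Hence
$$|\hat\theta-\theta|\le\max_{|S|\le2s}|T_S^{\rm clean}-\theta| ,\tag{4}$$
and from here on we work with clean data.

Condition on the group labels. Except with probability $MKe^{-\lambda_{\min}/8}$, every cell has at least $\lambda_{mz}/2$ observations. The variables $\zeta_{mz}=\sqrt{\lambda_{mz}}(\bar Y_{mz}-\mu_z)$ are then independent, centered and sub-Gaussian with variance proxy $2\sigma^2$. For such a vector and any finite set $\mathcal T$, Talagrand's comparison theorem (Vershynin, 2018, §8.6) gives
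$$\mathbb E\max_{t\in\mathcal T}\langle t,\zeta\rangle^2\le C\sigma^2\,\mathbb E\max_{t\in\mathcal T}\langle t,g\rangle^2 .$$
This yields the first term.

On the exceptional event, use that the weights are nonnegative and sum to one. The right side of (4) is at most $\max_{m,z}|\bar Y_{mz}-\mu_z|$, whose conditional second moment is at most $MK(R^2+\sigma^2)$. ∎

### 3.2 Sampling plan design

The two bounds show that the planner should maximize the robust effective sample size.

**Theorem 6.** *For all sufficiently large $B$ and every $0\le r\le2s$,*
$$\frac{\eta_r^2\,\sigma^2}{C\Lambda\,B\nu_r}\le\mathcal R_s(B,\mathcal P_{\rm sg})\le\frac{C\sigma^2}{B\nu_{2s}} .$$

*Proof.* For the upper bound, take a positive plan of cost $1$ with $n^{(2s)}_{\rm eff}\ge\nu_{2s}/2$. Multiply it by $B$, round down, and apply Theorem 5. The remainder is exponentially small in $B$.

For the lower bound, *pad* any feasible plan with $\lfloor B/(Mc_m)\rfloor$ more observations from each source. Extra observations can be ignored, so the minimax risk does not increase. The padded plan costs at most $2B$, and its $\lambda_{\min}$ tends to infinity uniformly over the original plan. Apply Theorem 1. ∎

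The risk has a simpler form when the plan is spread out. Call a plan *diffuse* if no $2s$ sources supply more than half of the expected count of any group. For weights $a\ge0$ with $\sum_ma_{mz}=q_z$, let $\tau_m^2=\sum_za_{mz}^2/\lambda_{mz}$. This is the variance contributed by source $m$, in units of $\sigma^2$. Define
$$V_s(\mathbf n)=\min_a\Big\{\sum_m\tau_m^2+s^2\max_m\tau_m^2\Big\}.$$

**Proposition 7.** *Every plan with $\lambda_{\min}\ge\lambda_0$ has $\mathcal R_s(\mathbf n,\mathcal P_{\rm sg})\ge\sigma^2V_s(\mathbf n)/(C\Lambda)$. Every diffuse plan has $1/n^{(2s)}_{\rm eff}(\mathbf n)\le C\log(eM)V_s(\mathbf n)$.*

Minimizing $V_s$ over diffuse plans within a budget is a convex program of polynomial size in $(a,\mathbf n)$.

Proposition 7 also refutes the obvious design rule, which is to maximize $\min_{|S|\le2s}n_{\rm eff}(\mathbf n_{-S})$, where $\mathbf n_{-S}$ is the plan with $S$ deleted. Let $K=1$, with $8s$ sources of cost $1$ and $4s^2$ sources of cost $2$. The worst deletion leaves at most three quarters of the cheap observations plus all of the expensive ones. This is at most $3B/4$, and that value is attained only by an even split among the cheap sources.

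Discarding unused sources, this plan has $V_s\ge s/(8B)$. An even split among the expensive sources is diffuse and has $V_s\le3/B$. The obvious rule therefore loses a factor $s/\operatorname{polylog}(s)$, whichever estimator accompanies it.

Diffuse plans need not be optimal, as the next result shows when $K\gg s^2$.

**Proposition 8.** *In Example 1, for $s\ge1$ and large $B$, the risk $\mathcal R_s(B,\mathcal P_{\rm sg})$ is within a factor $C\Lambda$ of $(\sigma^2/B)\min\{s^2/K,\,1+s^2/G\}$.*

Both propositions are proved in Appendix C.

## 4 Responses with Only a Variance Bound

Under $\mathcal P_{\rm var}$, a shift in the mean can be carried by about $s$ extreme observations, whose batches the adversary replaces. Spreading the budget over more sources does not prevent this, and the obvious design rule becomes nearly optimal. Let
$$\underline\nu_r=\max_{\mathbf c^\top\mathbf n\le1}\ \min_{|S|\le r}n_{\rm eff}(\mathbf n_{-S}).$$

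**Theorem 9.** *For all sufficiently large $B$ and every $0\le r\le2s$,*
$$\frac{(2s+1-r)\,\sigma^2}{C\,B\underline\nu_r}\le\mathcal R_s(B,\mathcal P_{\rm var})\le\frac{C(s+1)\log(eM)\,\sigma^2}{B\underline\nu_{2s}} .$$

The proof, in Appendix C, is elementary. Without faults, the two response classes have the same optimal plan. With faults, the plan depends on what is known about the tails.

## 5 Conclusion

The robust effective sample size determines, up to logarithms, the value of data from heterogeneous sources that may be faulty. Three limitations remain.

- The bounds are for large budgets and need a small slack in $s$. We do not know whether the slack can be removed.
- The lower bound uses an adversary who sees the clean data. Faults fixed in advance might be less harmful.
- The convex program (1) has $KM^{O(s)}$ variables, and we give no efficient algorithm for the general design problem.

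## A Proof of Theorem 2

Write $D(w)$ for the Kullback–Leibler divergence of the law of $g+\alpha w$ from the standard Gaussian law. Null atoms of finite probability spaces are discarded.

### A.1 Nonnegative sub-Gaussian signals

**Lemma 10.** *Let $w\in[0,U]^N$ be a random vector on a finite space, and let $L\ge1$ and $\kappa\ge\max\{1,\log(NU^2)\}$. Suppose that every nonempty event $E$ satisfies*
$$|\mathbb E[w\mid E]-\mathbb Ew|^2\le L\log(e/\mathbb P(E)).\tag{5}$$
*If $\alpha^2L\kappa\le1/2$, then $D(w)\le\alpha^2(4|\mathbb Ew|^2+6L)$.*

*Proof.* We first extend (5) to bounded densities. The function $\varphi(p)=p\sqrt{\log(e/p)}$ is concave on $[0,1]$, being the geometric mean of two nonnegative concave functions. If $0\le f\le b$ and $\mathbb Ef=1$, then (5) and Jensen's inequality give
$$|\mathbb E[fw]-\mathbb Ew|\le\sqrt L\int_0^b\varphi(\mathbb P(f>t))\,dt\le\sqrt L\,b\,\varphi(1/b)=\sqrt{L\log(eb)} .\tag{6}$$

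Let $w'$ be an independent copy of $w$. For $\mathbf i\in[N]^j$, put $w_{\mathbf i}=w_{i_1}\cdots w_{i_j}$ and $y_{\mathbf i}=(\mathbb Ew_{\mathbf i})^2$. Omitting indices with $y_{\mathbf i}=0$, we have
$$t_j:=\mathbb E\langle w,w'\rangle^j=\sum_{\mathbf i}y_{\mathbf i},\qquad t_{j+1}=\sum_{\mathbf i}y_{\mathbf i}\Big|\mathbb E\Big[\frac{w_{\mathbf i}}{\mathbb Ew_{\mathbf i}}\,w\Big]\Big|^2 .$$
Because $w\ge0$, the ratio $w_{\mathbf i}/\mathbb Ew_{\mathbf i}$ is a probability density. It is bounded by $U^j/\sqrt{y_{\mathbf i}}$, so (6) gives
$$t_{j+1}\le(2|\mathbb Ew|^2+2L)\,t_j+L\sum_{\mathbf i}y_{\mathbf i}\log(U^{2j}/y_{\mathbf i}).$$
For $y>0$,
$$y\log(U^{2j}/y)\le j\kappa y+y\log(N^{-j}/y)\le j\kappa y+N^{-j}.$$
Hence $t_{j+1}\le(2|\mathbb Ew|^2+2L+jL\kappa)t_j+L$.

Put $\beta=2|\mathbb Ew|^2+3L\ge1$. Induction from $t_0=1$ gives $t_j\le\prod_{i=0}^{j-1}(\beta+iL\kappa)$. By the binomial series,
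$$\mathbb Ee^{\alpha^2\langle w,w'\rangle}\le(1-\alpha^2L\kappa)^{-\beta/(L\kappa)}\le e^{2\alpha^2\beta}.$$
The left side is one plus the $\chi^2$-divergence of the Gaussian mixture from the standard Gaussian law. Its logarithm therefore bounds $D(w)$. ∎

### A.2 Splitting a signal into sub-Gaussian parts

For a partition $\mathcal F$ of the finite space, let $H(\mathcal F)$ be its entropy, and put $Q(w,\mathcal F)=\mathbb E|\mathbb E[w\mid\mathcal F]|^2$.

**Lemma 11.** *Let $\mathcal F$ maximize $Q(w,\mathcal F)-LH(\mathcal F)$ over all partitions.*

*(a) $LH(\mathcal F)\le Q(w,\mathcal F)$.*

*(b) Conditionally on any part of $\mathcal F$, the vector $w$ satisfies (5).*

*(c) Let $\tilde w$ be obtained from $w$ by zeroing an $\mathcal F$-measurable set of blocks. Then $Q(\tilde w,\mathcal G)\le Q(\tilde w,\mathcal F)+LH(\mathcal G)$ for every partition $\mathcal G$.*

*Proof.* For (a), compare with the trivial partition.

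For (b), split a part $P$ into $E$ and $P\setminus E$, and let $p=\mathbb P(E\mid P)$. The split raises $Q$ by at least $\mathbb P(P)\,p\,|\mathbb E[w\mid E]-\mathbb E[w\mid P]|^2$. It raises $H$ by at most $\mathbb P(P)\,p\log(e/p)$. Maximality gives (5).

For (c), let $\mathcal F'$ be the common refinement of $\mathcal F$ and $\mathcal G$. Then
$$Q(\tilde w,\mathcal G)\le Q(\tilde w,\mathcal F')=Q(\tilde w,\mathcal F)+\mathbb E\big|\mathbb E[\tilde w\mid\mathcal F']-\mathbb E[\tilde w\mid\mathcal F]\big|^2 .$$
Zeroing commutes with both conditional expectations. So the last term is at most the same expression for $w$, which equals $Q(w,\mathcal F')-Q(w,\mathcal F)$. By maximality, this is at most $L(H(\mathcal F')-H(\mathcal F))\le LH(\mathcal G)$. ∎

### A.3 The coupling

**Step 1: truncation.** We have $\mathbb E\xi_i^2\le2\,\mathbb E\cosh\xi_i\le7$. So (2) gives
$$\mathbb E|u|^2\le14N+2\rho^2\ell\le16N^2\ell .\tag{7}$$
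Put $U^2=10^4N^2\ell$ and $w_0=u\,\mathbf 1\{|u|\le U\}$. Then $\mathbb P(w_0\ne u)\le0.0016$, and we may use $\kappa=10\ell$ in Lemma 10.

**Step 2: the effect of zeroing blocks.** For an event $E$, put $y=\mathbb E[\xi\mid E]$. Jensen's inequality and (2) give $\mathbb P(E)e^{|y|^2}\le2e^{|y|^2/2}$. Thus $|y|^2\le2\log(2/\mathbb P(E))$, and every partition satisfies
$$Q(\xi,\mathcal F)\le2H(\mathcal F)+2\log2 .\tag{8}$$

Let $0\le w\le u$. Let $A$ consist of the $k$ blocks of $\mathbb E[v\mid\mathcal F]$ with the largest norms, or of all blocks if there are fewer than $k$. Each block outside $A$ has norm at most $\|\mathbb E[v\mid\mathcal F]\|_{1,2}/(k+1)$. Their squared norms therefore sum to at most $\|\mathbb E[v\mid\mathcal F]\|^2_{1,2}/(k+1)$.

Let $\tilde w$ be $w$ zeroed on $A$. From $0\le w\le\xi+v$ and (8),
$$Q(\tilde w,\mathcal F)\le4H(\mathcal F)+4+\frac{2\rho^2\ell}{k+1}.\tag{9}$$

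**Step 3: halving.** Given $w_j$, let $\mathcal F_j$ be the partition of Lemma 11 for $L_j=48(J+j)$, and put $Q_j=Q(w_j,\mathcal F_j)$. Stop if $Q_j\le48J\ell$. Otherwise obtain $w_{j+1}$ from $w_j$ as in Step 2, using $\mathcal F_j$ and
$$k_j=\lfloor24J\rho^2\ell/Q_j\rfloor .$$
Each of the three terms in (9) is then at most $Q_j/(12J)$, the first by Lemma 11(a). So $Q(w_{j+1},\mathcal F_j)\le Q_j/(4J)$. Parts (c) and (a) of Lemma 11 now give
$$Q_{j+1}\le\frac{Q_j}{4J}+L_jH(\mathcal F_{j+1})\le\frac{Q_j}{4J}+\frac{J+j}{J+j+1}\,Q_{j+1}.$$
For $j<J$, it follows that $Q_{j+1}\le Q_j/2$.

With $k=0$, inequality (9) gives $Q_0\le Q_0/12+6\rho^2\ell$, so $Q_0\le7\rho^2\ell$. Since $2^J\ge\rho^2$, the procedure stops at some $j_*\le J$.

**Step 4: the price of one round.** For $j\le j_*$ we have $L_j\le96J$, so $\alpha^2L_j\kappa\le1/2$. By Lemma 11(b), Lemma 10 applies conditionally on each part of $\mathcal F_j$. The average $\bar D_j$ of these conditional divergences satisfies
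$$\bar D_j\le\alpha^2(4Q_j+576J).\tag{10}$$
For $j<j_*$, this is at most $16\alpha^2Q_j$.

Marton's inequality states that a law $\pi$ on a product of $k$ spaces can be coupled with a product law $\gamma$ so that the expected number of differing factors is at most $\sqrt{k\,\mathrm{KL}(\pi\|\gamma)/2}$.

Condition on a part of $\mathcal F_j$. This fixes the zeroed set $A$. Keep the blocks of $g+\alpha w_j$ outside $A$. Given these blocks, use Marton's inequality to couple the blocks in $A$ with standard Gaussian blocks. The resulting vector has the conditional law of $g+\alpha w_{j+1}$.

By the chain rule, the divergences used here average to at most $\bar D_j$. By Jensen's inequality, we obtain a coupling of the laws of $g+\alpha w_j$ and $g+\alpha w_{j+1}$ with
$$\mathbb Ed_H\le\sqrt{k_j\bar D_j/2}\le14\alpha\rho\sqrt{J\ell}.$$

**Step 5: conclusion.** Convexity and (10) give $D(w_{j_*})\le\bar D_{j_*}\le768\alpha^2J\ell$. By Pinsker's inequality, $g+\alpha w_{j_*}$ can be made equal to a standard Gaussian vector except with probability $20\alpha\sqrt{J\ell}\le2\cdot10^{-4}$.

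Glue all the couplings together. The rounds alter at most $14\alpha\rho\sqrt{J^3\ell}=14\cdot10^{-5}\eta\rho$ blocks in expectation. By Markov's inequality, the total failure probability is at most $0.0016+0.0002+0.00014<1/200$. ∎

## B Proofs of Lemmas 3 and 4

We use the two-scenario argument in the following form.

**Lemma 12.** *Let $D_0$ and $D_1$ be coupled clean datasets. Suppose that $D_0$ is drawn from a law in $\mathcal P$ with $\theta=0$. Suppose that, given a finite random index $i$, the dataset $D_1$ is drawn from a law $P_i$. Let $\mathcal E$ be an event on which $P_i\in\mathcal P$, $\theta(P_i)\ge\Delta\ge0$, and the datasets differ in at most $2s$ batches. Then $\mathcal R_s(\mathbf n,\mathcal P)\ge\mathbb P(\mathcal E)\Delta^2/4$.*

*Proof.* On $\mathcal E$, form a hybrid $D$ that differs from each dataset in at most $s$ batches. An adversary who sees $D_0$, or sees $(i,D_1)$, can sample the rest of the coupling and report $D$ on $\mathcal E$. Twice the worst-case risk of any estimator is therefore at least
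$$\mathbb E\,\mathbf 1_{\mathcal E}\big[\hat\theta(D)^2+(\hat\theta(D)-\theta(P_i))^2\big]\ge\mathbb P(\mathcal E)\Delta^2/2 .\qquad∎$$

### Proof of Lemma 3

The number of cells satisfies $r+1\le M\le N\le MK$, so Theorem 2 applies with $\eta=\eta_r$. Extend its coupling to include the certificate, which remains independent of $g$. Put
$$X^0=g',\qquad X^1_{mz}=g_{mz}+\alpha x_{mz}\delta_z .$$
The vector $X^1$ agrees with $g+\alpha u$ outside $S$, and $\eta_r(r+1)\le2s+1-r$. Hence $d_H(X^0,X^1)\le2s$ except with probability $1/200$.

We now turn these vectors into datasets. Draw the group labels independently of everything above, and use them in both datasets. If a cell has $k\le2\lambda_{mz}$ observations, draw an independent
$$\zeta\sim N\big(0,\;I_k-\mathbf 1\mathbf 1^\top/(2\lambda_{mz})\big).$$
Give the cell the responses $\sigma(X^h_{mz}\mathbf 1/x_{mz}+\zeta)$ in dataset $h\in\{0,1\}$. In $D_0$ these responses are independent $N(0,\sigma^2)$. In $D_1$, given the certificate, they are independent $N(\sigma\alpha\delta_z,\sigma^2)$. If $k>2\lambda_{mz}$, draw the responses directly from these two laws.

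When no cell has $k>2\lambda_{mz}$, equal blocks of $X^0$ and $X^1$ give equal batches. Some cell exceeds this count with probability at most $MKe^{-\lambda_{\min}/3}$.

Each group has a source outside $S$, so $\max_z\delta_z\le|u|/\sqrt{2\lambda_{\min}}$. By (7), we can choose $\lambda_0$ so that both the count bound and the inequality $\alpha\max_z\delta_z\le\min\{1,R/\sigma\}$ fail with probability at most $1/200$ each.

Lemma 12 now applies with $\Delta=\sigma\alpha\omega$ and $\mathbb P(\mathcal E)\ge1/48-3/200>1/200$. Since $\alpha^2\ge\eta_r^2/(C\Lambda)$, the bound follows.

For binary responses, replace each $Y$ by $\sigma\operatorname{sign}(Y)$. On $\mathcal E$, the group means under $P_i$ then lie between $\sigma\alpha\delta_z/2$ and $\sigma\alpha\delta_z$. So $\Delta$ is at most halved. ∎

### Proof of Lemma 4

For a family of vectors $b=(b^S)_{|S|\le r}$, let $\Psi(b)=\mathbb E\max_S\langle b^S,g\rangle_+$. The variable $W=\max_S|\langle b^S,g\rangle|$ has $\mathbb EW\le2\Psi(b)$. The Gaussian Poincaré inequality gives $\operatorname{Var}W\le\max_S|b^S|^2\le\frac\pi2(\mathbb EW)^2$. Therefore
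$$\mathbb E\max_S\langle b^S,g\rangle^2\le12\,\Psi(b)^2 .\tag{11}$$

**Step 1: relaxing the equalities.** This relaxation is what makes the dual shift nonnegative. Let
$$\mathcal B_S=\Big\{b\ge0:\ b_{mz}=0\text{ for }m\in S,\ \ \sum_mx_{mz}b_{mz}\ge q_z\text{ for all }z\Big\}.$$
These sets are nonempty. Let $\psi$ be the infimum of $\Psi$ over $\prod_S\mathcal B_S$.

Let $\Pi$ be the Euclidean projection onto $\{b\ge0:\sum_mx_{mz}b_{mz}\le q_z\text{ for all }z\}$. It has the form $(\Pi b)_{mz}=(b_{mz}-t_zx_{mz})_+$, with multipliers $t_z\ge0$. If $b\in\mathcal B_S$, then $\Pi b$ vanishes on $S$. It also meets every constraint with equality: this follows from complementary slackness when $t_z>0$, and from $b\in\mathcal B_S$ when $t_z=0$.

Thus the weights $x_{mz}(\Pi b^S)_{mz}$ form a leave-$r$-out family. The map $\Pi$ is a contraction that fixes $0$, so the Sudakov–Fernique inequality gives $\Psi((\Pi b^S)_S)\le\Psi(b)$. By (11),
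$$\frac1{2n^{(r)}_{\rm eff}(\mathbf n)}\le12\psi^2 .\tag{12}$$

**Step 2: duality.** Let $\mathcal Y$ be the set of families $y^S=\mathbb E[g\,\pi_S(g)]$, where the $\pi_S\ge0$ are measurable and $\sum_S\pi_S\le1$. This set is convex, and it is compact by the Banach–Alaoglu theorem. Moreover,
$$\Psi(b)=\max_{y\in\mathcal Y}\sum_S\langle b^S,y^S\rangle .$$
Sion's minimax theorem supplies $y\in\mathcal Y$ with
$$\psi=\sum_S\inf_{b\in\mathcal B_S}\langle b,y^S\rangle .$$
Each infimum is finite, which forces $y^S_{mz}\ge0$ for $m\notin S$. The infimum then equals $\sum_zq_z\min_{m\notin S}y^S_{mz}/x_{mz}$.

**Step 3: the certificate.** Draw an auxiliary standard Gaussian vector $\tilde g$. Let the index $i$ equal $S$ with probability $\pi_S(\tilde g)$, and a symbol $*$ with the remaining probability. The values of $i$ form our finite probability space. On $\{i=*\}$, let $S$ be empty and let $\delta,\xi,v$ be zero. On $\{i=S\}$, put
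$$\xi=\mathbb E[\tilde g\mid i=S],\qquad\delta_z=\min_{m\notin S}\frac{\xi_{mz}}{x_{mz}},\qquad v_{mz}=-\xi_{mz}\mathbf 1\{m\in S\}.$$
Then $\delta\ge0$ and $0\le u\le\xi+v$.

For every vector $t$, Jensen's inequality gives $\mathbb Ee^{\langle t,\xi\rangle}\le1+e^{|t|^2/2}\le2e^{|t|^2/2}$. The index takes at most $2(M+1)^r$ values, so (8) gives $\mathbb E|\xi|^2\le(r+1)\ell$. Since $\|v\|_{1,2}^2\le r|\xi|^2$, all of (2) holds.

By Step 2, $\mathbb E\langle q,\delta\rangle=\psi$. For any feasible family $b$,
$$\langle q,\delta\rangle\le\mathbb E\big[\max_S|\langle b^S,\tilde g\rangle|\ \big|\ i\big].$$
Applying (11) and taking the infimum over $b$ gives $\mathbb E\langle q,\delta\rangle^2\le12\psi^2$. By the Paley–Zygmund inequality, $\mathbb P(\langle q,\delta\rangle\ge\psi/2)\ge1/48$. Take $\omega=\psi/2$ and use (12). ∎

## C Remaining Proofs

We use the standard fact that $k$ centered Gaussian variables of variance at most $V$ have expected maximum square at most $CV\log(ek)$. There are at most $(M+1)^{2s}$ sets $S$ with $|S|\le 2s$.

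### Proof of Proposition 7

Norm duality gives
$$\min\Big\{|b|+s\max_m|b_m|:\sum_mx_{mz}b_{mz}=q_z\ \forall z\Big\}=\max\Big\{\langle q,\delta\rangle:(x_{mz}\delta_z)=\xi+v,\ |\xi|\le1,\ \|v\|_{1,2}\le s\Big\}.$$
On the left, we may take $b\ge0$, by passing to its positive part and scaling each group down. The common value is therefore at least $\sqrt{V_s/2}$.

Replace an optimal $\delta,\xi,v$ by their coordinatewise absolute values, and take $S=\emptyset$. Since $e^{|y|}\le2e^{|y|^2/2}$, this is a deterministic $s$-certificate. Lemma 3 proves the first claim.

For the second claim, let $a$ attain $V_s$. For $m\notin S$, put
$$a^S_{mz}=a_{mz}+\frac{\lambda_{mz}}{\sum_{k\notin S}\lambda_{kz}}\sum_{k\in S}a_{kz}.$$
By Cauchy–Schwarz and diffuseness,
$$\sum_{m,z}\frac{(a^S_{mz}-a_{mz})^2}{\lambda_{mz}}\le2\sum_{m\in S}\tau_m^2\le4s\max_m\tau_m^2 .$$
Write $a^S=a+(a^S-a)$ in (1), and apply the maximal inequality to the second term. ∎

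### Proof of Proposition 8

*Upper bound.* Give half of the budget to each type of source, divided evenly within the type. We compare two families.

The first uses the local panel of each district when it survives, and the surviving vendors otherwise. Each of its Gaussian variables in (1) has variance at most $10s/(KB)$.

The second weights all surviving vendors equally and ignores the panels. Its variable for $S=\emptyset$ has variance $2/B$. Each other variable differs from this one by a term of variance at most $8s/(GB)$.

The maximal inequality gives $1/n^{(2s)}_{\rm eff}\le C\log(eM)B^{-1}\min\{s^2/K,\,1+s^2/G\}$. Apply Theorem 5.

*Lower bound.* Pad the plan as in Theorem 6, so that the vendors supply at most $2B$ observations. Put
$$\omega=\frac1{2\sqrt B}\min\Big\{\frac s{\sqrt K},\ \max\Big(1,\frac s{\sqrt G}\Big)\Big\},\qquad t=\frac{\omega K}s\le\sqrt{\frac K{4B}} .$$
Let $T$ contain each district independently with probability $s/K$, and let $T'\subseteq T$ have size $\min\{|T|,s\}$. Take $\delta=t\mathbf 1_{T'}$, and let $S$ consist of the local panels of $T'$. The binomial variable $|T|$ has median $s$, so $\langle q,\delta\rangle=\omega$ with probability at least $1/2$.

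Define $h_{mz}=x_{mz}t\,\mathbf 1\{z\in T\}$ for vendors, and $h_{mz}=0$ for panels. Then $0\le u\le h$, and Hoeffding's lemma gives $\mathbb Ee^{\langle y,h-\mathbb Eh\rangle}\le e^{|y|^2/8}$. Also
$$|\mathbb Eh|\le2\omega\sqrt B,\qquad\|\mathbb Eh\|_{1,2}\le2\omega\sqrt{GB}.$$

If $s^2\ge G$, take $\xi=h-\mathbb Eh$ and $v=\mathbb Eh$, so that $\|v\|_{1,2}\le s$. Otherwise $|\mathbb Eh|\le1$, and we take $\xi=h$ and $v=0$, using $e^{|y|+|y|^2/8}\le2e^{|y|^2/2}$. In both cases we have an $s$-certificate of size $\omega$, and Lemma 3 applies. ∎

### Proof of Theorem 9

*Upper bound.* Take a positive plan of cost $1$ that comes within a factor two of $\underline\nu_{2s}$, and scale it by $B$. Choose an odd $k\ge5$ with $2^k\ge(M+1)^{2s}$ and $k\le C(s+1)\log(eM)$. Split each batch into $k$ equal folds, rounding down. Let $T_S$ be the median over folds of the ordinary post-stratified estimator computed without $S$.

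For large $B$, treating small counts as in Theorem 5, each fold estimator has mean squared error at most $\Delta^2=Ck\sigma^2/(B\underline\nu_{2s})$ on clean data. The folds are independent. For $t\ge1$, Markov's inequality and a union bound therefore give
$$\mathbb P\Big(\max_{|S|\le2s}|T_S^{\rm clean}-\theta|>t\Delta\Big)\le(M+1)^{2s}\,2^kt^{-k}\le(4/t)^k .$$
Aggregate by the rule in (3), use (4), and integrate the tail.

*Lower bound.* Pad the plan, and choose $|S|\le r$ with $n'=n_{\rm eff}(\mathbf n_{-S})\le2B\underline\nu_r$. Put
$$\lambda_z=\sum_{m\notin S}\lambda_{mz},\qquad t=\frac{2s+1-r}2,\qquad\varepsilon_z=\frac{t\,n'q_z^2}{\lambda_z^2}\le\frac t{\lambda_z}.$$
Compare $Y\equiv0$ with the law under which, in group $z$, $Y=\sigma/\sqrt{\varepsilon_z}$ with probability $\varepsilon_z$ and $Y=0$ otherwise. For large $B$, the second law belongs to $\mathcal P_{\rm var}$. It has $\theta=\sigma\sqrt{t/n'}$.

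Couple the two datasets through their group labels. The expected number of nonzero responses outside $S$ is $\sum_z\lambda_z\varepsilon_z=t$. With probability at least $1/2$, there are fewer than $2t$ of them, and the datasets then differ in at most $2s$ batches. Apply Lemma 12. ∎
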